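# ABSTENTIONS CAN BE WORTH MORE THAN ANSWERS: MINIMAX LIMITS OF NON-ADAPTIVE PREFERENCE ELICITATION FOR BLACK-BOX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent approach to expensive black-box optimization (BBO) has a language-model agent label many random pairs of candidates, lets it abstain on close calls, and discards the abstentions. We determine how much such labels can deliver when the agent abstains exactly on pairs whose objective gap is at most an unknown threshold. The objective lies in an RKHS ball on $[0,1]^d$. We assume that the threshold is bounded away from zero, and that the level sets one and two thresholds above the minimum each contain an interior point with gradient bounded away from zero. Up to logarithmic factors whose powers depend on $d$, $\varepsilon^{-1}$ random pairs are necessary and sufficient for simple regret $\varepsilon$ under the RBF kernel. For Matérn kernels of non-integer smoothness $\nu>1$, the number is $\varepsilon^{-1-d/\nu}$. On the same objectives, an error-free agent that decides every untied pair needs $\Omega(\varepsilon^{-d})$ and $\Omega(\varepsilon^{-d-d/\nu})$ random pairs, respectively. For the abstaining agent, we also obtain the minimax rate, up to logarithms, with corrupted labels and subsequent noisy evaluations. Finally, we give a one-dimensional example in which the minimizer of a probit mean fitted without the abstentions keeps constant regret, however many correct labels are supplied.

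## 1 INTRODUCTION

When each evaluation of an objective requires a simulation or an experiment, cheap information gathered in advance is valuable. Anonymous (2027) obtain such information from a large language model (LLM). An agent writes a comparison program, which labels 30,000 random pairs and may abstain when the estimated difference is negligible. The answered pairs are converted into a Gaussian-process (GP) prior by probit preference learning (Chu & Ghahramani, 2005). The abstentions are dropped.

Their analysis shows that, under an oracle alignment condition, this prior does not worsen a GP-LCB regret bound. It also bounds the effect of corrupted labels on the prior mean, with a constant that depends on the design. It leaves open how small a regret the labels could yield under the best possible use, and whether a more discerning agent would help.

We answer both questions for an idealized agent that compares the objective gap with a fixed threshold. **An agent that declines close calls can be polynomially more useful than one that decides them all correctly.** To separate two nearly optimal candidates, a decisive agent needs a pair in which both points are nearly optimal, and such pairs are rare. An abstaining agent separates them through comparisons with points one threshold higher, which are plentiful.

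The main difficulty is that the values of these higher points are unknown, and in a random design no point appears twice. We calibrate them by showing that borderline answers and borderline abstentions form a directed graph of logarithmic diameter. Our contributions are as follows. They concern pairs chosen before any label is seen, and the kernels and regularity condition specified in Sections 2 and 3.

- **The minimax value of elicited labels.** We prove upper and lower regret bounds that match up to logarithms in the numbers of labels, corruptions and evaluations. For Matérn kernels with designed pairs and no evaluations, they match up to constants.
- **A separation between abstaining and decisive agents.** For the RBF kernel, abstention removes the dimension from the exponent of $1/\varepsilon$ (Table 1). No non-adaptive design achieves this with a decisive agent.
- **Two limiting examples.** The minimizer of the probit mean can be inconsistent on an instance where our estimator converges. For Matérn kernels with $(d-2)(\nu-2)>4$, our gradient condition cannot be dropped.

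Table 1: Uncorrupted labels needed for regret $\varepsilon$ without evaluations. Hidden factors depend on $d$. The last row concerns a different, noisy feedback model.

| Feedback | Pairs | RBF | Matérn |
|---|---|---|---|
| Abstaining (Theorems 1, 2) | uniform | $\tilde\Theta(\varepsilon^{-1})$ | $\tilde\Theta(\varepsilon^{-1-d/\nu})$ |
| Decisive (Theorem 3) | uniform | $\Omega(\varepsilon^{-d})$ | $\Omega(\varepsilon^{-d-d/\nu})$ |
| Decisive (Theorem 3) | any non-adaptive | $\Omega(\varepsilon^{-d/4})$ | $\Omega(\varepsilon^{-d/2-d/\nu})$ |
| Bradley–Terry (Kayal et al., 2025) | adaptive | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-2-d/\nu})$ |

## 2 Problem Setup

We minimize $f$ over $\mathcal X=[0,1]^d$ and write $f^\star=\min f$. The function lies in the RKHS $\mathcal H$ of a kernel $k_0$, which is either the RBF kernel $\exp(-\|x-y\|^2/(2\ell^2))$ or a Matérn kernel of non-integer smoothness $\nu>1$.

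A *design* is a list of $M$ pairs, possibly random, chosen independently of the instance. In the *uniform design*, all $2M$ points are independent and uniform on $\mathcal X$. An agent with threshold $\theta\ge0$ returns

$$
s_{f,\theta}(x,y)=\begin{cases}+1,& f(y)-f(x)>\theta,\\ -1,& f(x)-f(y)>\theta,\\ 0,&\text{otherwise.}\end{cases}\tag{1}
$$

This is the semiorder model of Luce (1956). The agent is *abstaining* if $\theta>0$ and *decisive* if $\theta=0$. Its *coverage* is the probability that a uniform pair receives a nonzero label. An adversary who sees the instance and the design may change up to $K$ labels.

The optimizer then makes $N\ge0$ adaptive evaluations with independent $\mathcal N(0,\sigma_n^2)$ noise, $\sigma_n>0$, and recommends a point $\hat x$. Its regret is $f(\hat x)-f^\star$. For $N=0$, this is the criterion that Anonymous (2027, Section 5.4) apply to the minimizer of their prior mean. We write

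$$
\eta=\frac{K+1}{M},\qquad L=\log_2\frac1\eta,
$$

and assume $\eta\le1/2$. Positive constants $c,C$ may change between lines. They depend only on $d,k_0,\sigma_n$ and the parameters $B,\alpha$ introduced next.

## 3 Method

### 3.1 Regular Thresholds

For $B>0$ and $\alpha\in(0,1/2)$, let $\mathcal F(B,\alpha)$ be the set of pairs $(f,\theta)$ with $\|f\|_{\mathcal H}\le B$ and $\theta\ge\alpha$ for which there are points $p_1,p_2\in[\alpha,1-\alpha]^d$ satisfying

$$
f(p_j)=f^\star+j\theta,\qquad \|\nabla f(p_j)\|\ge\alpha,\qquad j=1,2.\tag{2}
$$

The condition concerns only two points, whose locations are unknown. It requires no convexity, no unique minimizer and no growth condition at the minimum.

### 3.2 Threshold Fit

The *threshold fit* selects any $(g,\theta')\in\mathcal F(B,\alpha)$ whose labels $s_{g,\theta'}$ disagree with the fewest observed labels, **counting the abstentions**. It recommends any $\hat x\in\arg\min g$. It uses no evaluations and knows neither $\theta$ nor $K$.

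The labels do not identify $f$, even after fixing the unit $\theta$ and an additive constant. They are unchanged when $f$ is replaced by $H\circ f$ for any strictly increasing $H$ with $H(t+\theta)=H(t)+\theta$. The analysis therefore compares $g$ with a reparametrization of $f$.

## 4 Theoretical Analysis

We ask three questions: 1) what regret is attainable with an abstaining agent; 2) whether any other design or algorithm can do better; and 3) what is lost when abstentions are eliminated or ignored. Proofs are in Appendix B.

**Assumption 1** (Regular threshold). $(f,\theta)\in\mathcal F(B,\alpha)$, where $B$ and $\alpha$ are known.

For any objective, this holds at most thresholds below half its range once $\alpha$ is small relative to that range.

**Proposition 1.** *Let $\|f\|_{\mathcal H}\le B$ and $R=\max f-f^\star$. The set of $\theta\in(0,R/2)$ with $(f,\theta)\notin\mathcal F(B,\alpha)$ has measure at most $C\alpha$, with $C$ independent of $\alpha$. Coverage above $1/2$ implies $\theta<R/2$.*

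For comparison, Anonymous (2027, Table 2) report coverage between 61.9% and 85.1%.

**Theorem 1.** *Under Assumption 1, the threshold fit has the following guarantees.*

*(a) With probability at least $1-\eta$ over the uniform design, simultaneously for all corruptions of at most $K$ labels,*

$$
f(\hat x)-f^\star\le\begin{cases}C\,\eta L^{4d+2}&\text{(RBF)},\\ C\,(\eta L^{d+2})^{\nu/(\nu+d)}&\text{(Matérn)}.\end{cases}
$$

*(b) For Matérn kernels, there is a deterministic design of at most $M$ pairs, depending on $K$, for which the regret is always at most $C\eta^{\nu/(\nu+d)}$.*

The agent need not know the objective exactly. Suppose it thresholds a score $u$ with $(u,\theta)\in\mathcal F(B,\alpha)$, and $\|f-\varphi\circ u\|_\infty\le\xi$ for a nondecreasing Lipschitz $\varphi$. Applying Theorem 1 to $u$ bounds the regret by $2\xi$ plus $\operatorname{Lip}(\varphi)$ times the stated rate.

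**Theorem 2.** *There is $\alpha_0=\alpha_0(d,k_0,B)>0$ such that the following holds for $\alpha\le\alpha_0$. For every design and every algorithm with $N$ evaluations, even one that is told $\theta$, there are $(f,\theta)\in\mathcal F(B,\alpha)$ and an adversary changing at most $K$ labels such that, with probability at least $1/4$,*

$$
f(\hat x)-f^\star\ge\begin{cases}c\min\{\eta,\ (N+1)^{-1/2}\}&\text{(RBF)},\\ c\min\{\eta^{\nu/(\nu+d)},\ (N+1)^{-\nu/(2\nu+d)}\}&\text{(Matérn)}.\end{cases}
$$

Evaluations alone attain the second term of each minimum up to logarithmic factors (Stone, 1982; Vakili et al., 2021). Together with Theorem 1, this makes Theorem 2 tight up to logarithms for all $M,K,N$. In this worst-case sense, $M$ uncorrupted labels are worth $M^2$ evaluations for the RBF kernel and $M^{(2\nu+d)/(\nu+d)}$ for Matérn kernels. Beyond that evaluation budget, no prior built from the labels can improve the polynomial rate.

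We next consider an agent that resolves arbitrarily small gaps without error.

**Theorem 3.** *Let $K=N=0$, let the labels be $s_{f,0}$, and let $\alpha\le\alpha_0(d,k_0,B)$. There is a fixed $\theta>0$ with the following property. For each algorithm, some $f$ with $(f,\theta)\in\mathcal F(B,\alpha)$ forces, with probability at least $1/4$, regret at least*

*(a) $cM^{-1/d}$ (RBF) or $cM^{-1/(d+d/\nu)}$ (Matérn) under the uniform design;*

*(b) $cM^{-4/d}$ (RBF) or $cM^{-1/(d/2+d/\nu)}$ (Matérn) under any given design.*

On uniform pairs, the abstaining agent is thus polynomially better for every $d\ge2$. It also beats a decisive agent equipped with the best design when $d\ge5$ (RBF) or $d\ge3$ (Matérn). The instances in part (b) have interior minimizers, so the separation is not a boundary effect.

The construction of Anonymous (2027) does not realize this gain. Let $m_{\rm pref}$ be their prior mean (their Eq. (4)), which is the sparse probit MAP estimate fitted to the answered pairs.

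**Proposition 2.** *Let $d=1$ and let $k_0$ be an RBF kernel with any length scale. There are $\alpha,\delta_0>0$ and $(f,\theta)\in\mathcal F(B,\alpha)$ with the following property. Take any uncorrupted data containing an answered pair, any probit scale $\tau>0$, and any inducing set that meets every subinterval of $[0,1]$ of length $\delta_0$. Then every minimizer of $m_{\rm pref}$ has regret at least $3\theta/4$.*

On this instance, the threshold fit has regret $\tilde O(1/M)$ from uniform pairs. The proposition concerns the prior before evaluations, so it does not conflict with their convergence result as $N\to\infty$.

Finally, a large range cannot replace the gradient condition.

**Proposition 3.** *Let $k_0$ be a Matérn kernel, $K=N=0$ and $\alpha\le\alpha_0(d,k_0,B)$. Replace condition (2) by $\max f-f^\star\ge3\theta$. Then every design and algorithm incur regret at least $cM^{-2/d}$ with probability at least $1/4$ on some instance.*

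This rate is slower than that of Theorem 1 whenever $(d-2)(\nu-2)>4$.

## 5 Conclusion

For regular thresholds and non-adaptive pairs, we determined the best regret obtainable from an abstaining agent, up to logarithmic factors. In dimension at least two, a decisive agent cannot match it on uniform pairs. Elicitation procedures therefore have reason to keep a consistent abstention threshold and to include the abstentions in the fit.

**Limitations.** Model (1) captures abstention caused by a small gap. Abstention for other reasons counts as corruption. We do not claim that the threshold fit is computationally efficient. Constants and logarithmic powers depend on $d$, so the rates do not predict performance at a given benchmark budget. We do not claim that Theorem 3 or Proposition 3 is tight, and our lower bounds do not cover adaptively chosen pairs.

## A Related Work

**Optimization with preferences.** Kayal et al. (2025) obtain the last row of Table 1 using adaptive pairs and a known logistic link. Xu et al. (2020b) combine adaptive duels with evaluations, and Xu et al. (2020a) use ordinal data to reduce the number of labels needed for regression. These works do not treat threshold abstention. The bump construction and change-of-measure step in Theorem 2 follow Bull (2011) and Scarlett et al. (2017).

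**Ties and indifference.** It is classical that a discrimination threshold supplies a unit of measurement, up to periodic reparametrization (Luce & Edwards, 1958). Benavoli & Azzimonti (2024) describe GP inference under model (1). Erarslan et al. (2025) observe empirically that some indifference helps preferential optimization, which is the closest precedent for our conclusion. Al ammiri et al. (2026) study the Fisher information of ties in a noisy parametric model. We are not aware of earlier minimax rates for kernel optimization under (1), or of a separation like that between Theorems 1 and 3.

**Noiseless binary observations.** The exponent $\nu/(\nu+d)$ is familiar from boundary estimation (Korostelev & Tsybakov, 1993). Our problem would be of that type if $f(y)$ were known in each pair $(x,y)$. Removing that knowledge is the main step in Theorem 1. Exact signs are known to be weak observations in one-bit matrix completion (Davenport et al., 2014) and in passive learning of linear utilities (Ge et al., 2024). The need for a direct comparison between two leading candidates also underlies one-round lower bounds for finding a maximum (Valiant, 1975).

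## B Proofs for Section 4

We use the following standard facts. Functions in $\mathcal H$ extend to the RKHS on $\mathbb R^d$ with the same norm.

- The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm (Wendland, 2005). For non-integer $\nu$, it embeds continuously in the Hölder space $C^\nu$.
- The squared RBF norm on $\mathbb R^d$ is a constant multiple of $\int|\hat f(\xi)|^2e^{\ell^2\|\xi\|^2/2}d\xi$. A function of norm at most $B$ has an entire extension with $|f(x+iy)|\le Be^{\|y\|^2/\ell^2}$ (Wendland, 2005; Steinwart et al., 2006).
- A polynomial $P$ of degree at most $n$ on an interval of length $\rho$ satisfies $\max|P'|\le2n^2\rho^{-1}\max|P|$ (Markov).
- A binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff).

In particular, functions in the ball have uniformly bounded values and gradients, and their gradients share a modulus of continuity.

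### B.1 Proof of Proposition 1

Project a minimizer and a maximizer onto $[\alpha,1-\alpha]^d$ and join the projections by a segment. On it, $f$ takes every value in $[f^\star+C\alpha,f^\star+R-C\alpha]$. The points of the segment where $\|\nabla f\|<\alpha$ have an image of measure at most $\alpha\sqrt d$. Hence all levels in $[f^\star,f^\star+R]$, outside a set of measure $C\alpha$, contain a point as in (2). A threshold below $R/2$ fails only if $\theta<\alpha$, or if $f^\star+\theta$ or $f^\star+2\theta$ lies in this set.

If $R\le2\theta$, every answered pair has exactly one point in $\{f>f^\star+\theta\}$. Writing $v$ for the volume of this set, the coverage is at most $2v(1-v)\le1/2$. □

### B.2 Proof of Theorem 1

We define a discrepancy between the fit and the objective, bound it in terms of its gradient, and then bound its gradient in terms of the discrepancy. By enlarging $C$, we may assume that $\eta$ is sufficiently small.

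Fix a threshold fit $(g,\theta')$. Call an entry of the design *contested* if $s_{g,\theta'}$ and $s_{f,\theta}$ differ on it. Each rule disagrees with at most $K$ observed labels, so at most $2K$ entries are contested.

**Charts and the discrepancy.** At $p_j$, some partial derivative of $f$ has magnitude at least $\alpha/\sqrt d$. Replace that coordinate by the value of $f$. The inverse function theorem gives a constant $a\in(0,\alpha/3]$ and injective maps

$$
\Psi_j:[-a,a]\times[-a,a]^{d-1}\to\mathcal X,\qquad f(\Psi_j(t,z))=f^\star+j\theta+t,\qquad j=1,2,
$$

where $z$ is the displacement from $p_j$ in the other coordinates. These maps are $C$-Lipschitz, and their Jacobian determinants are at least $c$ in magnitude. Each curve $\Psi_j(\cdot,z)$ traces an axis-parallel segment. In the Matérn case, its $C^\nu$ norm is at most $C$. In the RBF case, after shrinking $a$, it extends holomorphically to the disc $|t|\le2a$ and is bounded there by $C$.

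The bands $A_j=\{x\in\mathcal X:|f(x)-f^\star-j\theta|\le a\}$, $j=0,1,2$, are disjoint. Fix $z_1\in[-a,a]^{d-1}$ and put $h(t)=g(\Psi_1(t,z_1))$. For $x\in A_j$, define

$$
t(x)=f(x)-f^\star-j\theta,\qquad e(x)=g(x)-h(t(x))-(j-1)\theta'.
$$

Then $|e|\le C$, and $e$ vanishes on the curve $\Psi_1(\cdot,z_1)$. The derivative $h'$ is bounded and has a modulus of continuity that does not depend on the fit. Let

$$
E(\lambda)=\sup_{|t(x)|\le\lambda}|e(x)|,\qquad G(\lambda)=\sup_{|t(x)|\le\lambda}\|\nabla e(x)\|,
$$

with suprema over all three bands.

For a tolerance $b>0$, call a queried pair $(x,y)\in A_j\times A_{j+1}$ an *arc* if $|t(x)-t(y)|\le b$. Direct it $x\to y$ if $t(y)>t(x)$, and $y\to x$ otherwise. The first kind is a borderline answer and the second is a borderline abstention. The arcs do not depend on the fit or the corruption.

**Lemma 1** (Arcs). *Every uncontested arc $u\to v$ satisfies $e(u)\le e(v)+Cb$.*

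*Proof.* For the underlying pair $(x,y)$,

$$
e(y)-e(x)=[g(y)-g(x)-\theta']-[h(t(y))-h(t(x))].
$$

The second bracket has magnitude at most $Cb$. Since the pair is uncontested, the first bracket is positive exactly when $f(y)-f(x)-\theta=t(y)-t(x)$ is positive. □

**Lemma 2** (Connectivity). *There is a constant $C_1$ with the following property. Suppose $b\le r\le c$, $2a/r$ is an integer, and $r^db\ge C_1\eta L$. With probability at least $1-\eta/2$ over the uniform design, every fit satisfies*

$$
E(\lambda)\le C\Lambda\,[\,b+rG(\lambda+Cr)\,],\qquad 0\le\lambda\le a/2,\tag{3}
$$

*with $\Lambda=L$.*

*Proof.* The hypotheses imply $r\ge\eta$. Partition $[-a,a]$ into intervals $I$ of length $r$, and $[-a,a]^{d-1}$ into $m=(2a/r)^{d-1}$ cubes $Q$ of side $r$. For each $I$, form a directed bipartite graph. Its two sides are the cells $\Psi_1(I\times Q)$ and the cells $\Psi_2(I\times Q)$, and its edges are the arcs between them.

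The set $\{(t,t')\in I^2:0<t'-t\le b\}$ has area at least $rb/2$. A uniform pair therefore gives an arc between two prescribed opposite cells, in a prescribed direction, with probability at least $cr^{2d-1}b$. The expected number of such arcs is at least $\mu/m$, where

$$
\mu=cMr^db\ge cC_1(K+1)L.
$$

Let $S$ be a nonempty set of cells on one side, and $T$ a set on the other side with $|T|\le\min(2|S|,m/2)$. The number of arcs from $S$ to opposite cells outside $T$ is binomial with mean at least $\mu|S|/2$. For large $C_1$, it is at most $2K$ with probability at most $e^{-\mu|S|/16}$. There are at most $(m+1)^{3s}\le e^{CLs}$ choices of $(S,T)$ with $|S|=s$. Take a union bound over $s$, the at most $1/\eta$ intervals, both sides and both directions. For large $C_1$, all these counts exceed $2K$ with probability at least $1-\eta/4$.

On this event, delete the contested arcs. Every nonempty one-sided set $S$ still has more than $\min(2|S|,m/2)$ out-neighbors, and likewise in-neighbors. Put $i=\lceil\log_2m\rceil+1$. Each cell reaches more than $m/2$ cells in exactly $i$ steps, and is reached in exactly $i$ steps from more than $m/2$ cells. For two cells on the same side, the forward set of one and the backward set of the other intersect. Every cell therefore reaches every other in at most $2i+1\le CL$ steps.

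If $I\subset[-\lambda',\lambda']$, the oscillation of $e$ on a cell is at most $CrG(\lambda')$. One cell meets the curve on which $e=0$. Applying Lemma 1 along walks to and from that cell gives

$$
|e|\le CL\,[\,b+rG(\lambda')\,]\quad\text{on all cells over }I.\tag{4}
$$

To cover points outside the charts, partition $\mathcal X$ into cubes of side between $r$ and $2r$. A cube $U$ containing a point with $|t|\le a/2$ lies in one band and has $|t|\le3a/4$ throughout. Assign it chart 2 if $U\subset A_1$, and chart 1 otherwise. A uniform pair gives an arc between $U$ and the image of its chart, in either prescribed direction, with probability at least $cr^db$. There are at most $\eta^{-d}$ cubes. With probability at least $1-\eta/4$, every such $U$ therefore has more than $2K$ arcs in each direction, so one in each direction is uncontested.

If $U$ contains a point with $|t|\le\lambda$, the other endpoints of these arcs lie in cells over intervals contained in $[-\lambda-Cr,\lambda+Cr]$. Lemma 1, Eq. (4) and the oscillation bound on $U$ now give (3). □

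**Lemma 3** (Interpolation). *For $\rho\le c$ and $\lambda\le2a/3$,*

$$
G(\lambda)\le Cn^2\rho^{-1}[\,E(\lambda+C\rho)+\omega\,].\tag{5}
$$

*For Matérn kernels, $n=\lfloor\nu\rfloor$ and $\omega=\rho^\nu$. For the RBF kernel, $n\ge1$ is any integer and $\omega=2^{-n}$.*

*Proof.* Let $|t(x)|\le\lambda$, and take an axis-parallel segment of length $\rho$ in $\mathcal X$ containing $x$. It stays in the same band, with $|t|\le\lambda+C\rho$. Let $P$ be the degree-$n$ Taylor polynomial at $x$ of the restriction of $e$ to this segment.

In the Matérn case, the restriction has $C^\nu$ norm at most $C$, since composition preserves $C^\nu$ bounds for $\nu>1$. In the RBF case, it extends holomorphically to a disc of constant radius and is bounded there by $C$. Taylor's theorem or Cauchy's estimates give $|e-P|\le C\omega$ on the segment. Apply Markov's inequality to $P$ in each coordinate direction. □

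Let $q$ be a point that condition (2) provides for $(g,\theta')$ with $j=1$. Thus $g(q)=g(\hat x)+\theta'$ and $\|\nabla g(q)\|\ge\alpha$.

**Lemma 4** (Coarse localization). *Let $r_0\le c$. Suppose that for every $(x,y)\in\mathcal X^2$ there is an uncontested pair $(x',y')$ with $\|x-x'\|,\|y-y'\|\le r_0$. Then $f(\hat x)-f^\star\le Cr_0$ and $|f(q)-f^\star-\theta|\le Cr_0$.*

*Proof.* Put $y_\pm=q\pm C'r_0\nabla g(q)/\|\nabla g(q)\|$. For a large constant $C'$ and small $r_0$, these points lie in $\mathcal X$ and satisfy $\pm[g(y_\pm)-g(q)]>2\operatorname{Lip}(g)r_0$.

An uncontested pair near $(\hat x,y_+)$ has label $+1$ under the fit, and hence under $(f,\theta)$. This gives $f(q)-f(\hat x)\ge\theta-Cr_0$. For a minimizer $x^\star$ of $f$, an uncontested pair near $(x^\star,y_-)$ does not have label $+1$ under the fit. This gives $f(q)-f^\star\le\theta+Cr_0$. Both claims follow, since $f(\hat x)\ge f^\star$. □

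*Proof of Theorem 1.* Set $\Lambda=L$ in part (a) and $\Lambda=1$ in part (b). For a small constant $c_1$, choose $r$ between $c_1\rho/(2n^2\Lambda)$ and $c_1\rho/(n^2\Lambda)$ so that $2a/r$ is an integer. The remaining parameters are as follows, with $c_2$ small and $C_2$ large.

| Case | $n$ | $\rho$ | $b$ | Order of $\Lambda b+\omega$ |
|---|---|---|---|---|
| (a), RBF | $\lceil L\rceil$ | $c_2/L$ | $C_1\eta Lr^{-d}$ | $\eta L^{4d+2}$ |
| (a), Matérn | $\lfloor\nu\rfloor$ | $(\eta L^{d+2})^{1/(\nu+d)}$ | $C_1\eta Lr^{-d}$ | $\rho^\nu$ |
| (b) | $\lfloor\nu\rfloor$ | $C_2\eta^{1/(\nu+d)}$ | $\rho^\nu$ | $\rho^\nu$ |

In every case $b\le r$ for small $\eta$. The constant $r_0$ is fixed in Step 3.

*Step 1: the design.* In part (a), Lemma 2 gives (3). Partition $\mathcal X$ into equal cubes of diameter at most $r_0$. For small $\eta$, each ordered pair of cubes receives more than $2K$ pairs, except with total probability $Ce^{-cM}\le\eta/2$. This gives the hypothesis of Lemma 4.

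In part (b), take all axis-parallel lines through a fixed grid of mesh at most $a$. Each chart has a curve $\Psi_j(\cdot,z_j)$ lying on one of these lines, and we use this $z_1$ to define $h$. Place reference points at spacing $cb$ on the lines within $\mathcal X$. Compare every point of an $r$-net of $\mathcal X$ with every reference point, and compare all pairs from an $r_0$-net. Make each comparison in both orders, $2K+1$ times. This design is independent of the instance and uses at most $C(K+1)\rho^{-d-\nu}\le M$ pairs for large $C_2$. Every comparison has an uncontested copy, so Lemma 4 applies.

A net point in $A_0\cup A_2$ with $|t|\le3a/4$ has arcs to and from the curve $\Psi_1(\cdot,z_1)$. Hence $|e|\le Cb$ there. It follows that $|e(x)|\le C[b+rG(|t(x)|+Cr)]$ for $x\in A_0\cup A_2$ with $|t(x)|\le2a/3$. Net points in $A_1$ with $|t|\le3a/5$ have arcs to and from the part of $\Psi_2(\cdot,z_2)$ covered by this bound. This proves (3) with $\Lambda=1$.

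*Step 2: contraction.* Substituting (5) into (3), with $c_1$ small, gives

$$
E(\lambda)\le\tfrac12E(\lambda+C\rho)+C(\Lambda b+\omega),\qquad\lambda\le a/2.
$$

Our parameters satisfy $C\rho\lceil L\rceil\le a/4$. Iterating $\lceil L\rceil$ times from $\lambda=a/4$, and using $E\le C$, yields

$$
E(a/4)\le\varepsilon:=C(\eta+\Lambda b+\omega).
$$

This $\varepsilon$ has the order claimed in the theorem. By (5), $G(a/8)\le Cn^2\varepsilon/\rho$, which tends to zero with $\eta$. The Matérn case uses $\nu>1$ here. We may thus assume $G(a/8)\le\alpha/2$.

*Step 3: regret.* By Lemma 4, for small $r_0$ we have $\hat x\in A_0$ and $q\in A_1$, with $0\le t(\hat x)\le Cr_0$ and $|t(q)|\le Cr_0\le a/8$. The identity

$$
\nabla g(q)=\nabla e(q)+h'(t(q))\nabla f(q)
$$

gives $|h'(t(q))|\ge c$. There is therefore a constant $a_1\in(0,a/8]$, independent of $r_0$, such that $|h'|\ge c/2$ within distance $2a_1$ of $t(q)$. Fix $r_0$ so that $Cr_0\le a_1/2$. Then $|h'|\ge c/2$ on $[0,a_1]$ and $t(\hat x)\le a_1/2$.

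By continuity, every $t\in[0,a_1]$ equals $t(x)$ for some $x\in A_0$. Since $g(\hat x)\le g(x)$,

$$
h(t(\hat x))\le h(t)+2\varepsilon,\qquad t\in[0,a_1].
$$

For small $\varepsilon$, the choice $t=a_1$ excludes that $h$ is decreasing. Hence $h'\ge c/2$ on $[0,a_1]$, and the choice $t=0$ gives $f(\hat x)-f^\star=t(\hat x)\le C\varepsilon$. □

### B.3 Proof of Theorem 2

All three lower-bound results use the following lemma.

**Lemma 5** (Testing). *Let $(f_0,f_1,\dots,f_m,\theta)$, with $m\ge2$, be a possibly random tuple independent of the design. Let $D_i$ count the entries of the design on which $s_{f_i,\theta}\ne s_{f_0,\theta}$. Suppose that*

1. *the sets $\{f_i<\min f_i+\varepsilon\}$, $1\le i\le m$, are disjoint;*
2. *$m^{-1}\sum_{i\ge1}\mathbb E D_i\le(K+1)/8$;*
3. *$Nm^{-1}\sum_{i\ge1}(f_i(x)-f_0(x))^2\le\sigma_n^2/16$ for all $x$.*

*Then for every algorithm, some realization of some $(f_i,\theta)$, $i\ge1$, and an adversary changing at most $K$ labels force regret at least $\varepsilon$ with probability at least $1/4$.*

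*Proof.* Draw $i$ uniformly from $\{1,\dots,m\}$. The adversary presents the labels of $f_0$ whenever $D_i\le K$. By condition 2, this fails with probability at most $1/8$.

Condition on the tuple and the design. Let $P_i$ be the law of the run when labels come from $f_0$ and evaluations from $f_i$. The chain rule and condition 3 give $m^{-1}\sum_i\mathrm{KL}(P_0\|P_i)\le1/32$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/8$. Under $P_0$, condition 1 bounds the average probability of recommending a point in the $i$th set by $1/2$. The overall success probability is thus at most $1/2+1/8+1/8$. □

The functions constructed below have norm at most $C$. We multiply them and $\theta$ by a small constant to obtain norm at most $B$. This preserves all labels and affects only $c$ and $\alpha_0$.

For an integer $\beta\ge1$, define the smooth bump

$$
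\psi_\beta(x)=\exp\!\Big(1-\frac1{1-\|x\|^{2\beta}}\Big)\quad\text{for }\|x\|<1,\qquad\psi_\beta(x)=0\quad\text{otherwise}.
$$

On the unit ball, it is strictly decreasing in $\|x\|$ and $1-\psi_\beta(x)\asymp\|x\|^{2\beta}$. By Sobolev scaling, $\rho^\nu\psi_1((\cdot-z)/\rho)$ has Matérn norm at most $C$ for $\rho\le1$.

In both constructions for Theorem 2, $\theta$ is uniform on a fixed interval. A label can differ between $f_i$ and $f_0$ only if $\theta$ or $-\theta$ lies between the two gaps. For every fixed pair, therefore,

$$
\Pr_\theta[s_{f_i,\theta}(x,y)\ne s_{f_0,\theta}(x,y)]\le C\big(|f_i-f_0|(x)+|f_i-f_0|(y)\big).\tag{6}
$$

**Matérn kernels.** Let $f_0(x)=0$ for $x_1\le1/2$ and $f_0(x)=\exp(2-1/(x_1-1/2))$ otherwise. Draw $\theta$ uniformly from $[1/4,1/3]$. Pack $m\asymp\rho^{-d}$ disjoint balls of radius $\rho$, with centers $z_i$, into $\mathcal X\cap\{x_1\le1/2\}$. Set

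$$
\varepsilon=\rho^\nu,\qquad f_i=f_0-\varepsilon\psi_1((\cdot-z_i)/\rho).
$$

For small $\rho$, the levels $\min f_i+j\theta$, $j=1,2$, lie in $[1/8,2/3]$. They are attained at interior points with $x_1>1/2$ and gradient bounded below, so (2) holds.

Condition 1 holds because the balls are disjoint. By (6), condition 2 holds if $M\varepsilon/m\le c(K+1)$. Condition 3 holds if $N\varepsilon^2/m\le c$. Take $\rho=c\min\{\eta^{1/(\nu+d)},(N+1)^{-1/(2\nu+d)}\}$.

**RBF kernel.** Let $z$ be the center of $\mathcal X$ and $f_0=k_0(\cdot,z)$. Its minimum $\kappa$ is attained at every corner. Put $f_{1,2}(x)=f_0(x)[1\pm\zeta(x_1-1/2)]$, and draw $\theta$ uniformly from $(1-\kappa)[1/4,1/3]$. For small $\zeta$, the required levels are attained on a segment from $z$ to a corner, away from its ends. Hence (2) holds.

We have $\min f_i\le\kappa(1-\zeta/2)$ for $i=1,2$, whereas $f_1+f_2\ge2\kappa$. Condition 1 therefore holds with $\varepsilon=\kappa\zeta/2$. Conditions 2 and 3 hold for $\zeta=c\min\{\eta,(N+1)^{-1/2}\}$. □

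### B.4 Proof of Theorem 3

We apply Lemma 5 with threshold zero, $m=2$ and $f_0=f_1$. It suffices to find $f_1,f_2$ satisfying condition 1 whose labels differ on each pair with probability at most $1/(4M)$.

**RBF kernel.** For $w\in\mathbb R^d$, let $u(x)=\exp(-\|x-w\|^2/(4\ell^2))$, $u^\star=\max_{\mathcal X}u$ and $v=u^\star-u$. The Fourier formula shows that $u$ and $u^2$ have norm at most $C$. Define

$$
F_\zeta=u^2-2(u^\star-\zeta)u=(v-\zeta)^2-(u^\star-\zeta)^2,
$$

and take $f_1=F_0$ and $f_2=F_\zeta$ for small $\zeta>0$. Their regrets are $v^2$ and $(v-\zeta)^2$, so condition 1 holds with $\varepsilon=\zeta^2/4$. Moreover,

$$
F_\zeta(y)-F_\zeta(x)=(v(y)-v(x))(v(x)+v(y)-2\zeta).
$$

The labels thus agree unless $v(x)+v(y)\le2\zeta$.

For (a), take $w=-(1,\dots,1)$. Then $v(x)\ge c\|x\|$ on $\mathcal X$, and a uniform pair distinguishes the functions with probability at most $C\zeta^{2d}$. Choose $\zeta=cM^{-1/(2d)}$.

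For (b), draw $w$ uniformly from $[1/4,3/4]^d$. Then $v(x)\ge c\|x-w\|^2$, and any fixed pair distinguishes them with probability at most $C\zeta^{d/2}$. Choose $\zeta=cM^{-2/d}$.

To check (2), fix a small constant $\theta$ and assume $\zeta\le\sqrt\theta$. Move from the maximizer of $u$ on $\mathcal X$ in direction $(1,\dots,1)$ until $v=\zeta+\sqrt{j\theta}$. This point is at distance at least $c$ from the boundary and from $w$. There $F_\zeta-\min F_\zeta=j\theta$ and $\|\nabla F_\zeta\|=2\sqrt{j\theta}\,\|\nabla v\|\ge c$. The same argument applies to $F_0$.

**Matérn kernels.** Fix an integer $\beta\ge\nu/2$ and draw $z$ uniformly from $[0.7,0.8]^d$. For (a), let $w=-(1,\dots,1)/(20\sqrt d)$. For (b), draw $w$ independently and uniformly from $[0.2,0.3]^d$. Define two bumps with disjoint supports,

$$
V(x)=\frac{\psi_1(10(x-w))}{\max_{\mathcal X}\psi_1(10(\cdot-w))},\qquad W(x)=\psi_\beta(10(x-z)).
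$$

For small $\rho$ and $\varepsilon=\rho^\nu$, put

$$
f_1=-(1+\varepsilon)V-W,\qquad f_2=f_1-2\varepsilon\psi_1((\cdot-z)/\rho).
$$

Their minima are $-1-\varepsilon$ and $-1-2\varepsilon$. Regret below $\varepsilon$ requires a point in the support of $V$ for $f_1$, and in the support of $W$ for $f_2$. This is condition 1. Condition (2) holds with $\theta=1/4$, at points where $W\in[1/2,4/5]$.

Suppose the labels differ on a pair. One of its points, say $y$, is then within $\rho$ of $z$, where both functions are at most $-1+C\varepsilon$. The other point $x$ is outside the support of $W$, because on that support both functions increase strictly with distance from $z$. Also $f_1(x)\le-1+C\varepsilon$, since otherwise both functions prefer $y$. Hence $V(x)\ge1-C\varepsilon$.

In case (a), $\|10(x-w)\|^2\ge1/4+c\|x\|$ on $\mathcal X$, which forces $\|x\|\le C\varepsilon$. In case (b), it forces $\|x-w\|\le C\sqrt\varepsilon$. The probability of different labels is therefore at most $C\varepsilon^{d+d/\nu}$ in (a) and $C\varepsilon^{d/2+d/\nu}$ in (b). Choose $\varepsilon$ to make this a small multiple of $1/M$. □

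### B.5 Proof of Proposition 2

Write $k_z=k_0(\cdot,z)$. Let $\Pi$ be the orthogonal projection in $\mathcal H$ onto the span of the inducing sections, and put $Q(z,y)=\langle\Pi k_z,\Pi k_y\rangle$. The mean $m_{\rm pref}$ minimizes

$$
\tfrac12\|g\|_{\mathcal H}^2-\sum_i\log\Phi\big((g(y_i)-g(x_i))/\tau\big)
$$

over this span. Here the sum runs over answered pairs, $x_i$ is the preferred point, and $\Phi$ is the standard normal distribution function. Stationarity gives weights $w_i>0$ with $m_{\rm pref}(z)=\sum_iw_i[Q(z,y_i)-Q(z,x_i)]$. Therefore

$$
m_{\rm pref}'(z)=\sum_iw_i(y_i-x_i)J_Q(z,x_i,y_i),\qquad J_k(z,x,y)=\int_0^1\partial_1\partial_2k(z,x+s(y-x))\,ds.\tag{7}
$$

We have $J_{k_0}(0,0,y)=\ell^{-2}e^{-y^2/(2\ell^2)}$. By uniform continuity, there is $x_0\in(0,1)$ with $J_{k_0}\ge c$ on $[0,x_0]^2\times[0,1]$.

Every $z$ has two distinct inducing points within distance $3\delta_0$. The difference quotient of their sections lies in the range of $\Pi$ and is within $C\delta_0$ of $\partial_zk_z$ in $\mathcal H$. Thus

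$$
|\partial_1\partial_2(k_0-Q)|\le\sup_z\|(I-\Pi)\partial_zk_z\|_{\mathcal H}^2\le C\delta_0^2.
$$

For small $\delta_0$, it follows that $J_Q>0$ on $[0,x_0]^2\times[0,1]$.

Take a smooth function $p$ that decreases from $0.8$ to $0$ on $[0,x_0/2]$, increases to $3$ with positive derivative on $(x_0/2,x_0)$, and equals $3$ on $[x_0,1]$. The space $\mathcal H$ contains all polynomials multiplied by $e^{-x^2/(2\ell^2)}$, so it is dense in $C^1[0,1]$. Choose $f\in\mathcal H$ with $\|f-p\|_\infty\le0.01$, close enough to $p$ in $C^1$ that (2) holds for $\theta=1$ and some $\alpha>0$.

Every answered pair has $p(y_i)-p(x_i)>0.98$, which forces $x_i<x_0$ and $y_i>x_i$. By (7), $m_{\rm pref}$ is strictly increasing on $[0,x_0]$. Its minimizers lie in $\{0\}\cup(x_0,1]$, where the regret is at least $0.78\,\theta$. Rescaling $(f,\theta)$ and decreasing $\alpha$ gives membership in $\mathcal F(B,\alpha)$ without changing the labels. □

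### B.6 Proof of Proposition 3

Fix an odd integer $n\ge\nu+d/2$. Choose a smooth, strictly increasing $H_1:\mathbb R\to\mathbb R$ with $H_1(t+1)=H_1(t)+1$, $H_1(1/2)=1/2$, and $H_1(t)=t^n$ near zero. Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For small $\rho$, put

$$
\varepsilon=c\rho^n,\qquad H_2(t)=H_1(t)-2\varepsilon\sum_{j\in\mathbb Z}\chi((t-j)/\rho).
$$

Where the correction has nonzero derivative, $H_1'\ge n(\rho/2)^{n-1}$. Hence $H_2$ is strictly increasing for small $c$. It also satisfies $H_2(t+1)=H_2(t)+1$, and its first $n$ derivatives are bounded by $C$.

Fix a smooth surjection $u:\mathcal X\to[0,3]$ equal to $1/2$ on $[0.1,0.4]^d$. Let $V$ be the random bump from case (b) of Appendix B.4, with center $w$. Set $\theta=1$ and

$$
f_i=H_i\circ u-(1/2+\varepsilon)V,\qquad i=1,2.
$$

Both functions have norm at most $C$ and range at least $3$. Their minima are $-\varepsilon$ and $-2\varepsilon$. Regret below $\varepsilon$ requires a point inside the support of $V$ for $f_1$, and outside it for $f_2$.

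Two points outside this support receive the label $s_{u,1}$ under both functions. Inside it, $f_1=f_2\in[-\varepsilon,1/2]$. A pair with different labels therefore has one point $x$ inside and one point $y$ outside, with $f_1(y)\ne f_2(y)$. Both values at $y$ are then within $C\varepsilon$ of the same integer. For the label to change, $f_1(x)$ must also be within $C\varepsilon$ of an integer, which can only be zero.

This forces $\|x-w\|\le C\sqrt\varepsilon$, an event of probability at most $C\varepsilon^{d/2}$ for any fixed pair. After the rescaling described in Appendix B.3, Lemma 5 applies with $f_0=f_1$ and $\varepsilon=cM^{-2/d}$. □
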